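# A Short Utility Analysis of the Differentially Private Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The noisy Sinkhorn algorithm of Wang and Goldfeld computes entropic optimal transport while perturbing the dual iterates with Gaussian noise. Their main theorem states that the expected dual gap converges linearly to a noise floor. We show that the printed statement is false whenever noise is present, and we give a short proof of a corrected one. The proof splits a product measure off the current transport plan and applies one scalar inequality. It needs no bounds on the potentials, no strong convexity, and no smoothness. The corrected theorem allows any initialization, covers adaptive noise subject to a cap, and improves the rate constant from $\frac18e^{-24\|c\|_\infty/\eta}$ to $e^{-2\|c\|_\infty/\eta}$. For constant variance, which is the case used in the original privacy–utility tradeoff, it applies to the unmodified algorithm.**

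## I. Introduction

Entropic optimal transport (EOT) compares probability measures $\mu,\nu$ through

$$\mathsf{OT}^\eta_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[c]+\eta\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu),$$

where $\Pi(\mu,\nu)$ denotes the couplings, $c\ge0$ is a bounded cost, and $\eta>0$. The standard solver is Sinkhorn's algorithm [2], which optimizes the two dual potentials in turn.

To protect sensitive data, Wang and Goldfeld [1] add Gaussian noise after each iteration. Their main result, [1, Theorem 1], bounds the expected dual gap of the noisy iterates, and their privacy–utility tradeoff is built on it. This note gives a simpler route to such a bound and corrects its statement. We treat utility only and make no claim about privacy.

### A. Contributions

We prove that one Sinkhorn iteration, started anywhere, multiplies the dual gap by at most $1-e^{-2\|c\|_\infty/\eta}$. The effect of the noise is then computed exactly from the Gaussian moment generating function. These two facts give the utility bound, Theorem 1. The whole proof is in Section V-A, and its only outside input is EOT duality.

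We do not prove [1, Theorem 1] as printed, because it is false unless both noise parameters vanish (Proposition 1). Two corrections are unavoidable: the noise term cannot be linear in the variance, and adaptive noise must be restrained, since it otherwise makes the expected gap infinite. Theorem 1 makes both corrections and retains the full range of parameters. Corollary 1 lists cases in which it implies the printed inequality. A supplementary result, Proposition 2, restores linearity in the variance by shifting the output.

### B. Related work

The closest argument, and the simplest earlier one we know for the dual gap, is Carlier's [3], which [1] adapts. It bounds the iterates, deduces strong convexity and smoothness on the resulting bounded set, and runs the block coordinate descent analysis of [4]. Our proof dispenses with all three stages, although it does not treat the multi-marginal problem covered in [3]. Chen and Xu [5] use relative smoothness and a Polyak–Łojasiewicz inequality whose constant depends on the initial sublevel set. Gaussian noise escapes every bounded set, so a global estimate is better suited to our problem.

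Other analyses contract Hilbert's projective metric [6] or divergences between marginals [7]. Rates polynomial in $\eta$ are known under additional assumptions on the cost and the marginals [8].

Our ingredients have antecedents. The splitting of the plan is Doeblin's classical device. Lemma 1 is a pointwise form of a reverse hypercontractive inequality of Mossel, Oleszkiewicz, and Sen [9, Corollary 1.11, with $q=0$ and $p=\kappa$], who also combine such inequalities with this splitting. The final recursion is standard in stochastic optimization [10] and is the one used in [1]. Our contribution is to turn the first two ingredients into a direct contraction of the Sinkhorn gap.

## II. Background and Preliminaries

### A. Entropic Optimal Transport

Let $\mu_n,\nu_n$ be uniform on data points $x_1,\dots,x_n$ and $y_1,\dots,y_n$, which we identify with their indices. Write $c_{ij}=c(x_i,y_j)\in[0,\|c\|_\infty]$ and $(f\oplus g)_{ij}=f_i+g_j$. For $\theta=(\varphi,\psi)\in\mathbb R^n\times\mathbb R^n$, define

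$$\pi^\theta_{ij}:=\frac1{n^2}e^{(\varphi_i+\psi_j-c_{ij})/\eta},\qquad \mathsf F_\eta(\theta):=\eta\sum_{i,j}\pi^\theta_{ij}-\mathbb E_{\mu_n}[\varphi]-\mathbb E_{\nu_n}[\psi].$$

EOT duality [11, Section 4] says that $\mathsf F_\eta$ has a minimizer $\theta^*$ and that $\mathsf F_\eta(\theta^*)=\eta-\mathsf{OT}^\eta_c(\mu_n,\nu_n)$. This is the objective of [1], once the misprinted $+1$ in [1, Eq. (2)] is read as $-1$.

The objective is invariant under the shifts $(\varphi,\psi)\mapsto(\varphi+a,\psi-a)$, $a\in\mathbb R$. If $\pi^\theta$ has total mass one, the definition gives, for all $f,g\in\mathbb R^n$,

$$\mathsf F_\eta\big(\theta+\eta(f,g)\big)-\mathsf F_\eta(\theta)=\eta\Big(\mathbb E_{\pi^\theta}[e^{f\oplus g}]-1-\mathbb E_{\mu_n}[f]-\mathbb E_{\nu_n}[g]\Big).\tag{1}$$

### B. The Sinkhorn Map

Differentiation shows that $\mathsf F_\eta(\cdot,\psi)$ has the unique minimizer

$$\varphi_i=-\eta\log\Big(\frac1n\sum_je^{(\psi_j-c_{ij})/\eta}\Big),\tag{2}$$

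at which $\pi^\theta$ has first marginal $\mu_n$. Symmetrically, minimizing over $\psi$ makes the second marginal $\nu_n$.

The Sinkhorn map $\mathsf T$ minimizes over $\varphi$, then minimizes over $\psi$, and finally shifts so that $\mathbb E_{\mu_n}[\varphi]=0$. Centering between the two minimizations, as in [1], gives the same map. Note that $\mathsf T\theta$ depends only on $\psi$ and that $\pi^{\mathsf T\theta}$ has mass one.

## III. Problem Formulation

The error of $\theta$ as an approximation of the EOT cost is the dual gap

$$\mathsf G(\theta):=\mathsf F_\eta(\theta)-\mathsf F_\eta(\theta^*)\ge0.$$

For a random iterate $\theta_k$, the quantity bounded in [1] is

$$\big|\mathsf{OT}^\eta_c(\mu_n,\nu_n)+\mathbb E[\mathsf F_\eta(\theta_k)]-\eta\big|=\mathbb E[\mathsf G(\theta_k)].$$

We seek to bound it by an expression of the form

$$\mathsf U_k(\rho,m):=(1-\rho)^k\Big(\mathsf G(\theta_0)-\frac m\rho\Big)+\frac m\rho=(1-\rho)^k\mathsf G(\theta_0)+m\sum_{j=0}^{k-1}(1-\rho)^j.$$

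The second form shows that $\mathsf U_k$ is nonincreasing in $\rho\in(0,1]$ when $m\ge0$.

## IV. Noisy Sinkhorn Algorithm

### A. The Algorithm

**Algorithm 1** Noisy Sinkhorn [1], with a general variance rule

1. Take any $\theta_0\in\mathbb R^n\times\mathbb R^n$.
2. For $k=0,1,\dots$:
   - compute $\theta'_{k+1}=\mathsf T\theta_k$;
   - choose a variance $s_k^2\ge0$ as a measurable function of $\theta_k$;
   - draw fresh noise $Z_{k+1}\sim N(0,s_k^2\mathbf I_{2n})$ and set $\theta_{k+1}=\theta'_{k+1}+Z_{k+1}$.

We write $\theta_k=(\varphi_k,\psi_k)$ and $\theta'_k=(\varphi'_k,\psi'_k)$. The variance rule of [1] is

$$s_k^2=\sigma^2\|\theta'_{k+1}-\theta_k\|_2^2+M,\qquad 0\le\sigma<1,\quad M\ge0.\tag{3}$$

For this rule, [1, Theorem 1] asserts that, for all $\theta_0$ and $k$,

$$\mathbb E[\mathsf G(\theta_k)]\le\mathsf U_k\Big(\rho_0,\frac{\tau_\eta M}2\Big),\qquad \rho_0=\frac{1-\sigma^2}8e^{-24\|c\|_\infty/\eta},\quad\tau_\eta=\frac{e^{-6\|c\|_\infty/\eta}}{2\eta}.\tag{4}$$

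### B. Convergence Analysis

Set

$$\kappa:=e^{-2\|c\|_\infty/\eta},\qquad \mathsf N(v):=\eta\big(e^{v/\eta^2}-1\big),\qquad \Delta_k:=\mathsf F_\eta(\theta_k)-\mathsf F_\eta(\theta'_{k+1})\ge0.$$

Here $\Delta_k$ is the progress made by the Sinkhorn step, and $\mathsf N(v)$ will turn out to be the exact cost of noise with variance $v$.

**Theorem 1** (Utility of noisy Sinkhorn). *Let $0\le\sigma<1$ and $m\ge0$. Suppose that every variance in Algorithm 1 satisfies $\mathsf N(s_k^2)\le\sigma^2\Delta_k+m$, that is,*

$$s_k^2\le\eta^2\log\Big(1+\frac{\sigma^2\Delta_k+m}\eta\Big).\tag{5}$$

*Then, for every $\theta_0$ and $k\ge1$,*

$$\mathbb E[\mathsf G(\theta_k)]\le(1-\rho)^k\Big(\mathsf G(\theta_0)-\frac m\rho\Big)+\frac m\rho,\qquad\rho=(1-\sigma^2)\,e^{-2\|c\|_\infty/\eta}.\tag{6}$$

*If $c=0$ and (5) is always an equality, then (6) is an equality.*

**Remark 1** (Meaning of the cap). Let $(\tilde\varphi,\tilde\psi)$ be the update of $\theta_k$ before centering, and let $h(x)=e^x-1-x$. Applying (1) at $(\tilde\varphi,\psi_k)$ and at $(\tilde\varphi,\tilde\psi)$ gives

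$$\Delta_k=\eta\,\mathbb E_{\mu_n}\Big[h\Big(\frac{\varphi_k-\tilde\varphi}\eta\Big)\Big]+\eta\,\mathbb E_{\nu_n}\Big[h\Big(\frac{\psi_k-\tilde\psi}\eta\Big)\Big].$$

Thus $\Delta_k$ is a normalized squared step length with $x^2/2$ replaced by $h(x)$, and it takes $O(n)$ operations to evaluate.

By *rule (3) capped at $m$* we mean the smaller of the right-hand sides of (3) and (5).

**Corollary 1** (Relation to the printed bound). *For every $\theta_0$ and $k\ge1$, the following hold.*

1. *For all $\sigma$ and $M$, rule (3) capped at $m=\mathsf N(M)$ keeps the variance floor $s_k^2\ge M$ and satisfies (6). If $\sigma=0$, the cap changes nothing, so the original algorithm satisfies $\mathbb E[\mathsf G(\theta_k)]\le\mathsf U_k(\kappa,\mathsf N(M))$.*
2. *For all $\sigma$ and $M$, rule (3) capped at $m=\tau_\eta M/2$ satisfies the printed bound (4).*
3. *The original algorithm with $\sigma=0$ satisfies (4) if $M=0$, and also if $M\le\eta^2$ and $k\ge2/\rho_0$.*

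The next result shows that (4) itself had to be changed.

**Proposition 1** (Failure of the printed bound). *Fix any $n$, $c$, and $\eta$, and use rule (3) without a cap.*

1. *If $(\sigma,M)\ne(0,0)$, then (4) fails at $k=1$ for some $\theta_0$.*
2. *For all $\theta_0$ and $k\ge1$, we have $\mathbb E[\mathsf G(\theta_k)]\ge\mathsf N(M)$. Hence no bound affine in $M$ holds for all $M$.*
3. *If $\sigma>0$ and $s_0>0$, then $\mathbb E[\mathsf G(\theta_k)]=\infty$ for all $k\ge3$.*

**Remark 2** (Source of the error). The proof of [1, Lemma 4] uses the strong convexity inequality as an upper bound, whereas it is a lower bound. It also applies constants obtained for bounded potentials to unbounded Gaussian perturbations. Normalizing the norm in (3), or dividing the variance by the dimension, only rescales $\sigma$ and $M$, so the obstructions in parts 2 and 3 remain.

### C. Application to a Debiased Output

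One may instead keep rule (3) and alter only the output. For $k\ge1$, let

$$\hat\theta_k:=(\varphi_k-s_{k-1}^2/\eta,\ \psi_k).$$

**Proposition 2** (Utility of the debiased output). *Use rule (3) without a cap, with any $M\ge0$, and suppose that $\hat\rho:=\kappa-8n\sigma^2/\kappa>0$. Then, for every $\theta_0$ and $k\ge1$,*

$$\mathbb E[\mathsf G(\hat\theta_k)]\le(1-\hat\rho)^{k-1}\Big((1-\kappa)\mathsf G(\theta_0)+\frac{\sigma^2}\eta\|\mathsf T\theta_0-\theta_0\|_2^2\Big)+\frac M{\eta\hat\rho}.$$

*Some restriction on $\sigma$ is necessary: if $n\sigma^2\ge1$ and $M>0$, the left-hand side tends to infinity.*

For $\sigma=0$, this noise floor is $Me^{2\|c\|_\infty/\eta}/\eta$. The floor asserted in (4) is $2Me^{18\|c\|_\infty/\eta}/\eta$.

## V. Proofs

### A. Proof of Theorem 1

**Lemma 1** (Scalar inequality). *For $0<\kappa\le1$ and $t>0$,*

$$\log\big(\kappa+(1-\kappa)t\big)\ge\frac{t^\kappa-1}\kappa-\kappa(t-1).$$

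*Proof.* Put $w=\kappa+(1-\kappa)t$. The left side minus the right side vanishes at $t=1$ and has derivative $\kappa+\frac{1-\kappa}w-t^{\kappa-1}$. We use the AM–GM inequality $\kappa+(1-\kappa)x\ge x^{1-\kappa}$.

- If $t\ge1$, then $w\le t$, so $\kappa+\frac{1-\kappa}w\ge\kappa+\frac{1-\kappa}t\ge t^{\kappa-1}$.
- If $t\le1$, then $w\le1$, so $\kappa+\frac{1-\kappa}w\le\frac1w\le t^{\kappa-1}$.

The difference is therefore smallest at $t=1$. □

**Lemma 2** (Global contraction). *For every $\theta$, we have $\mathsf G(\mathsf T\theta)\le(1-\kappa)\mathsf G(\theta)$.*

*Proof.* Replacing $\varphi$ by (2) does not change $\mathsf T\theta$ and does not increase $\mathsf G(\theta)$. So we may assume that $\pi=\pi^\theta$ has first marginal $\mu_n$. Call its second marginal $\beta$.

The potentials cancel in cross ratios, so $\pi_{ij}\pi_{i'j'}\ge\kappa\,\pi_{ij'}\pi_{i'j}$. Summing over $i',j'$ gives $\pi\ge\kappa\,\mu_n\otimes\beta$. Hence

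$$\pi=\kappa\,\mu_n\otimes\beta+(1-\kappa)r\quad\text{for some }r\in\Pi(\mu_n,\beta).$$

Write $\theta^*=\theta+\eta(f,g)$, shifting $\theta^*$ so that $\mathbb E_\beta[e^g]=1$. The splitting, the inequality $x\ge1+\log x$, and Lemma 1 with $t=e^g$ give, in that order,

$$\begin{aligned}\mathbb E_\pi[e^{f\oplus g}]&=\sum_{i,j}r_{ij}\,e^{f_i}\big(\kappa+(1-\kappa)e^{g_j}\big)\\&\ge1+\mathbb E_{\mu_n}[f]+\mathbb E_\beta\big[\log\big(\kappa+(1-\kappa)e^g\big)\big]\\&\ge1+\mathbb E_{\mu_n}[f]+\frac{\mathbb E_\beta[e^{\kappa g}]-1}\kappa.\end{aligned}$$

Now use (1), first with $(f,g)$ and then with $(0,\kappa g)$:

$$-\kappa\,\mathsf G(\theta)\ge\eta\big(\mathbb E_\beta[e^{\kappa g}]-1-\kappa\,\mathbb E_{\nu_n}[g]\big)=\mathsf G(\varphi,\psi+\eta\kappa g)-\mathsf G(\theta).$$

Since $\mathsf G(\mathsf T\theta)=\min\mathsf G(\varphi,\cdot)\le\mathsf G(\varphi,\psi+\eta\kappa g)$, the claim follows. □

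We now prove the theorem. Apply (1) at $\theta'_{k+1}$ with $(f,g)=Z_{k+1}/\eta$. Given $\theta_k$, the vectors $f,g$ have mean zero, and each $f_i+g_j$ has law $N(0,2s_k^2/\eta^2)$. Thus $e^{f_i+g_j}$ has conditional mean $e^{s_k^2/\eta^2}$, and

$$\mathbb E[\mathsf G(\theta_{k+1})\mid\theta_k]=\mathsf G(\theta'_{k+1})+\mathsf N(s_k^2).\tag{7}$$

We have $\mathsf G(\theta'_{k+1})=\mathsf G(\theta_k)-\Delta_k$, and Lemma 2 says that $\Delta_k\ge\kappa\,\mathsf G(\theta_k)$. By (5),

$$\mathbb E[\mathsf G(\theta_{k+1})\mid\theta_k]\le\mathsf G(\theta_k)-(1-\sigma^2)\Delta_k+m\le(1-\rho)\mathsf G(\theta_k)+m.$$

Taking expectations and iterating gives (6). If $c=0$, then $\kappa=1$ and $\Delta_k=\mathsf G(\theta_k)$, so equality in (5) gives equality throughout. □

### B. Proof of Corollary 1

For $m=\mathsf N(M)$, the right-hand side of (5) is at least $M$, so part 1 follows from Theorem 1. Part 2 and the case $M=0$ of part 3 follow from Theorem 1 because $\rho\ge\rho_0$.

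For the rest of part 3, let $M\le\eta^2$ and $k\ge2/\rho_0$. Convexity gives $\mathsf N(M)\le(e-1)M/\eta$. Since $e-1<2(1-e^{-2})$ and $(1-\rho_0)^k\le e^{-2}$,

$$\frac{\mathsf N(M)}\kappa\le(1-e^{-2})\frac{2M}\eta e^{18\|c\|_\infty/\eta}\le\big(1-(1-\rho_0)^k\big)\frac{\tau_\eta M}{2\rho_0}.$$

Together with $\kappa\ge\rho_0$, this gives $\mathsf U_k(\kappa,\mathsf N(M))\le\mathsf U_k(\rho_0,\tau_\eta M/2)$. □

### C. Proof of Proposition 1

Identity (7) holds for every variance rule.

*Part 1.* Let $\theta_0$ be a minimizer, shifted so that $\mathbb E_{\mu_n}[\varphi_0]=1$. Then $\theta'_1=(\varphi_0-1,\psi_0+1)$ is also a minimizer, and $s_0^2=2n\sigma^2+M>0$. At $k=1$, the right-hand side of (4) equals $\tau_\eta M/2\le M/(4\eta)$. By (7), the left-hand side equals $\mathsf N(s_0^2)>s_0^2/\eta\ge M/\eta$.

*Part 2.* This follows from (7), since $\mathsf G\ge0$ and $s_k^2\ge M$.

*Part 3.* For $k\ge1$, let $W_k=\varphi_k-\varphi'_{k+1}$. The vector $\varphi'_{k+1}$ depends only on $\psi_k$. Hence, given $(\theta_{k-1},\psi_k)$, the vector $W_k$ is Gaussian with covariance $s_{k-1}^2\mathbf I_n$. By (3),

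$$s_k^2\ge\sigma^2\|W_k\|_2^2+M.\tag{8}$$

By induction from $s_0>0$, each $s_k$ with $k\ge1$ is almost surely positive and has unbounded support. So, for $k\ge2$, the event $2\sigma^2s_{k-1}^2>\eta^2$ has positive probability. On this event the conditional Gaussian integral of $e^{\sigma^2\|W_k\|_2^2/\eta^2}$ diverges. By (7) and (8), $\mathbb E[\mathsf G(\theta_{k+1})]\ge\mathbb E[\mathsf N(s_k^2)]=\infty$. □

### D. Proof of Proposition 2

Let $b_k=\mathbb E[\mathsf G(\hat\theta_k)]$. Repeat the computation of (7) for $\hat\theta_k$. Subtracting $s_{k-1}^2/\eta^2$ from $f$ makes the conditional mean of $e^{f_i+g_j}$ equal to one. Also $\mathsf T\hat\theta_k=\theta'_{k+1}$, so Lemma 2 applies. We obtain

$$b_k=\mathbb E[\mathsf G(\theta'_k)]+\frac{\mathbb E[s_{k-1}^2]}\eta,\qquad \mathbb E[\mathsf G(\theta'_{k+1})]\le(1-\kappa)b_k.\tag{9}$$

To control the step length, center $\theta^*$, so that $\theta^*=\mathsf T\theta^*$. Let $\theta'$ be any point in the range of $\mathsf T$. By (2), the entries of $\varphi'$ differ by at most $\|c\|_\infty$. Thus any two entries in a column of $\pi^{\theta'}$ have ratio at least $\kappa$. Each column sums to $1/n$, so $\pi^{\theta'}_{ij}\ge\kappa/n^2$. The same bound holds for $\pi^{\theta^*}$.

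Put $u=\big((\varphi'-\varphi^*)\oplus(\psi'-\psi^*)\big)/\eta$. Apply (1) at $\theta^*$ and use $e^u-1-u\ge\frac12\min\{1,e^u\}u^2$. Since $\varphi'-\varphi^*$ has mean zero,

$$\mathsf G(\theta')\ge\frac\eta2\sum_{i,j}\min\{\pi^{\theta^*}_{ij},\pi^{\theta'}_{ij}\}\,u_{ij}^2\ge\frac\kappa{2\eta n}\|\theta'-\theta^*\|_2^2.$$

Together with (9), this bounds each of

$$\mathbb E\|\theta'_{k+1}-\theta^*\|_2^2\qquad\text{and}\qquad\mathbb E\|\theta_k-\theta^*\|_2^2=\mathbb E\|\theta'_k-\theta^*\|_2^2+2n\,\mathbb E[s_{k-1}^2]$$

by $2\eta nb_k/\kappa$. Hence $\mathbb E\|\theta'_{k+1}-\theta_k\|_2^2\le8\eta nb_k/\kappa$. By (3) and (9),

$$b_{k+1}\le(1-\hat\rho)b_k+\frac M\eta,\qquad k\ge1.$$

Iterating from $b_1\le(1-\kappa)\mathsf G(\theta_0)+s_0^2/\eta$ proves the bound.

Finally, (8) gives $\mathbb E[s_k^2]\ge n\sigma^2\,\mathbb E[s_{k-1}^2]+M$. If $n\sigma^2\ge1$, then (9) yields $b_k\ge kM/\eta$, which proves the last claim. □
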